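# Minimax-optimal search strategies for black-box combinatorial optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a Lipschitz black-box function on $\{0,1\}^d$ with conditioning number $c$. For this problem, the optimistic tree searches of Malherbe et al. (2022) guarantee the optimum after about $2^{2cd/(2c+1)}$ evaluations. We give a solver that knows no parameter of the function and is minimax optimal up to a polynomial factor in $d$, simultaneously for every $c$ and every accuracy level. We then determine the optimal exponential rate at both ends of the range of $c$. It is $(0.1619\ldots)(c-1)^2+O((c-1)^3)$ as $c\to1$, and $\ln2-\frac{1+\ln c}{c}+\frac{\ln^2c}{2c^2}+O(\frac{\ln c}{c^2})$ as $c\to\infty$. Both rates exceed the lower bound obtained from a uniformly random optimum. Finally, a second solver uses only $O(d)$ operations per evaluation and improves exponentially on the tree search guarantee for every fixed $c$.

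## 1 Introduction

A black-box function on the Boolean hypercube can be maximized faster than by enumeration only if its values carry information on the location of the optimum. Malherbe, Grosnit, Tutunov, Wang and Bou-Ammar [1] measure this information by a conditioning number $c\ge1$. Their main results (Theorems 4.3 and 5.3 of [1]) bound the error of two tree searches, OLTS and OCTS. The bound decreases logarithmically during about $2^{2cd/(2c+1)}$ evaluations, and linearly afterwards. They give no lower bound in terms of $c$, and their budget remains about $2^{2d/3}$ even when $c$ is close to one.

In this work, we ask how many evaluations are really needed. We read each function value as an approximate distance to the optimum. We then look for points that are close to many candidate optima and far from many others, since such a point is informative whatever its value.

Our contributions are as follows. First, we reduce the minimax problem to a geometric quantity (Section 3 and Proposition 4.1). Second, we bound this quantity for all $c$ and obtain its sharp exponent as $c\to1$ and $c\to\infty$ (Theorems 4.2 & 4.3). Third, we attain the minimax budget up to a polynomial factor with no prior knowledge (Theorem 5.1). Finally, we give a computationally cheap solver (Theorem 5.2) and compare the rates (Section 6). For a fixed intermediate $c$, our first solver is optimal, but we only bracket the numerical value of its exponent.

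## 2 Problem setting & related work

**Setup.** Let $\mathcal X=\{0,1\}^d$, $d\ge2$, with the Hamming distance $d_H$. For $k>0$ and $c\ge1$, let $\mathcal F(k,c)$ be the set of $k$-Lipschitz functions $f:\mathcal X\to\mathbb R$ for which some $x^*$ satisfies $f(x)\le f(x^*)-(k/c)\,d_H(x,x^*)$ for all $x$. These are the functions with conditioning number at most $c$ in the sense of [1, Definition 4.2]. The *gap* $g(x)=(f(x^*)-f(x))/k$ satisfies
$$g(x)\le d_H(x,x^*)\le c\,g(x).\tag{1}$$

**Preliminaries.** As in [1], errors are measured in multiples $kr$ of the Lipschitz constant, with $r\in\{0,\dots,d-1\}$. The *minimax budget* $N(d,c,r)$ is the least $n$ for which some randomized algorithm, on every $f\in\mathcal F(k,c)$, evaluates a point of gap at most $r$ within $n$ evaluations with probability at least $1/2$. The algorithm may know $k$, $c$ and $r$. By scaling, $N$ does not depend on $k$. The case $r=0$ is exact optimization, for which we set
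$$E^-(c)=\liminf_{d\to\infty}\tfrac1d\ln N(d,c,0),\qquad E^+(c)=\limsup_{d\to\infty}\tfrac1d\ln N(d,c,0).$$

**Notations.** The closed Hamming ball is $B(x,r)$ and its size is $V(r)$. We write $|x|$ for the number of ones of $x$, $\|\cdot\|$ for the Euclidean norm, $\bar p=1-p$, and $H(p)=-p\ln p-\bar p\ln\bar p$.

### 2.1 Related solution strategies

**Optimistic tree searches.** OLTS and OCTS adapt the methods of Munos [2] to the hypercube. For $c<d-1$, the error bound of OLTS is $k(d+1-\lceil\log_2n\rceil)$ up to a threshold, taken in the proof to be $n_c=2^{\lceil2cd/(2c+1)\rceil}$. It then drops by $k$ every $C\le2^{3cd/(4c+2)}$ evaluations. OCTS does not need $k$ and is slower by a factor $d$. We know of no later improvement for this class. We compare with these bounds as printed and do not use them. (The proof of [1, Lemma D.4] uses $H(y)/\ln2\le(1+y)/2$, which fails at $y=1/2$. This affects $C$ but not $n_c$.)

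**Search with approximate distances.** Fernández, Woodruff and Yasuda [3, Theorem 4.3] prove an exponential lower bound for locating a grid point from $(1\pm\varepsilon)$-approximate $\ell_p$ distances. They hide a uniformly random point, and the lower bound in Theorem 4.2(a) follows their idea. Theorem 4.3 shows that on the hypercube this idea does not give the right exponent.

**Learning with queries.** It is classical that query complexity is governed by the fraction of candidates that one query can eliminate [4, 5, 6]. Proposition 4.1 is an instance of this principle, in which the adversary must also be Lipschitz. Our main work lies in estimating that fraction.

**Geometric tools.** Theorem 4.2(c) applies a standard volume argument to an enlarged set (see [7] for normed spaces), together with Kleitman's theorem [8]. Constant-weight layers, our hard instances, also serve as hard-to-cover sets in [9]. The proof of Theorem 4.3 uses a form of correlation rounding [10] and linear tilts as in localization schemes [11]. Theorem 5.2 uses an energy increment in the style of [12].

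## 3 Shell representation of the combinatorial space

By (1), an evaluation at $x$ confines the optimum to a *shell*
$$A_c(x,l)=\{z\in\mathcal X:\ l\le d_H(x,z)\le cl\}.$$
Indeed, if $g(x)>r$, then $x^*\in A_c(x,l)$ for the integer $l=\lceil g(x)\rceil>r$. This suggests the following measure of guaranteed progress.

**Definition 3.1. (Elimination rate).** With $l$ ranging over the integers, let
$$\beta(d,c,r)=\min_{\emptyset\ne S\subseteq\mathcal X}\ \max_{x\in\mathcal X}\ \min_{l>r}\ \frac{|S\setminus A_c(x,l)|}{|S|}.$$

Taking $x\in S$ shows that $\beta\ge2^{-d}$. The next lemma will allow us to work with approximate parameters. All proofs are in Appendix A.

**Lemma 3.2. (Stability).** *If $c\le c'\le c+d^{-2}$, then $\beta(d,c',r)\ge\beta(d,c,r)/(2d+2)$.*

## 4 Elimination in combinatorial spaces: the known parameter case

### 4.1 The shell elimination (SE) algorithm

SE maintains a set of candidate optima and evaluates the point whose least favorable answer removes the most candidates.

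> **Algorithm 1.** $\mathrm{SE}(\tilde f,\tilde k,\tilde c,r)$
>
> Set $S\leftarrow\mathcal X$. While $S\ne\emptyset$:
> 1. Evaluate $f$ at a point $x$ maximizing $\min_{l>r}|S\setminus A_{\tilde c}(x,l)|$.
> 2. Set $l\leftarrow\max\{r+1,\lceil(\tilde f-f(x))/\tilde k\rceil\}$ and $S\leftarrow S\cap A_{\tilde c}(x,l)$.
>
> Return the best point evaluated.

### 4.2 Theoretical guarantees for SE

**Proposition 4.1. (Optimality of SE).** *Let $\beta=\beta(d,c,r)$. On any $f\in\mathcal F(k,c)$, $\mathrm{SE}(f(x^*),k,c,r)$ finds a point of gap at most $r$ within $2d/\beta$ evaluations. Conversely, $N(d,c,r)\ge1/(4\beta)$, and this lower bound also holds for algorithms that know $f(x^*)$.*

Theorem 5.1 removes the need to know $f(x^*)$ at a polynomial cost. Hence $N$ and $1/\beta$ agree up to a polynomial factor, and it remains to estimate $\beta$. For $c>1$ and $\lambda>0$, set
$$u=e^{2\lambda},\qquad v=e^{-\lambda(c-1)},\qquad\rho_\lambda=\frac{1-v}{u+1-2v},\qquad M_\lambda=1-\frac{(1-v)^2}{u+1-2v}.$$

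**Theorem 4.2. (Explicit bounds).** *The following hold with absolute implied constants.*

*(a) With $L=\max\{r,\lfloor\frac{d-1}{c+1}\rfloor\}$,*
$$\frac{2^d}{4(d+2)V(L)}\le N(d,c,r)\le\Big\lceil\frac{d\,2^d}{V(r)}\Big\rceil.$$

*(b) If $c>1$, $\lambda>0$, and either $r=0$ or $r<(\rho_\lambda d-1)/c$, then*
$$N(d,c,r)\ge\frac{M_\lambda^{-d}}{4(d+1)}.$$

*(c) With $q=1/(c+3)$,*
$$N(d,c,0)\le d^{O(1)}\exp\Big(d\big[\ln2-H(q)+\tfrac12H(q)^2\big]\Big).$$

Part (a) determines the minimax budget up to a factor $O(d^2)$ for all $r\ge\lfloor(d-1)/(c+1)\rfloor$. Part (b) shows that, for fixed $c>1$, the worst-case error of any solver stays of order $kd$ for exponentially many evaluations. Our next result shows that the exponent in (b) is sharp at both ends.

**Theorem 4.3. (Sharp exponents).** *Let $\alpha=\max_{\lambda>0}\lambda^2/(e^{2\lambda}-1)=0.1619\ldots$ Then*
$$E^\pm(c)=\alpha(c-1)^2+O\big((c-1)^3\big)\qquad\text{as }c\downarrow1,$$
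$$E^\pm(c)=\ln2-\frac{1+\ln c}{c}+\frac{\ln^2c}{2c^2}+O\Big(\frac{\ln c}{c^2}\Big)\qquad\text{as }c\to\infty.$$

For comparison, the exponent $\frac{2c}{2c+1}\ln2$ of [1] tends to $0.462\ldots$ as $c\to1$. A uniformly hidden optimum gives the lower bound $\ln2-H(1/(c+1))$ of part (a). That bound has $1/8$ in place of $\alpha$, and it lacks the term $\ln^2c/(2c^2)$.

## 5 Elimination in combinatorial spaces: the unknown parameter case

### 5.1 The adaptive shell elimination (ASE) and block refinement search (BRS) algorithms

Both algorithms take only $d$ as input and keep the best point seen. To *interleave* procedures is to give each one evaluation in turn, dropping those that have finished.

ASE first estimates the scale of $f$ on a covering code, and then runs SE over a grid of parameters. For $0\le L<d$, fix a set $\mathcal C_L$ of size at most $4d2^d/V(L)$ that meets every ball of radius $L$ and is closed under complementing all bits. Such a set exists by the proof of Theorem 4.2(a).

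> **Algorithm 2.** ASE
>
> Interleave the following threads for $L=0,\dots,d-1$.
> 1. Evaluate $f$ on $\mathcal C_L$. Let $\hat f$ be the largest value and $\Delta$ the largest minus the smallest. End the thread if $\Delta=0$.
> 2. With $h=\Delta/(4d^5)$, interleave $\mathrm{SE}(\hat f+ih,\ jh,\ 1+s/(2d^2),\ r)$ over all integers $0\le i\le4d^7$, $1\le j\le4d^6$, $1\le s\le2d^3$ and $0\le r<d$.

ASE needs exponential time and memory, and BRS avoids this. It partitions the coordinates into blocks and *guesses* the number of ones of $x^*$ in each block, uniformly between $0$ and the block size. The *class* is the set of points with the current block counts. Let $J=\lceil d^{2/5}\rceil$ and $T=\lceil J\ln J\rceil$.

> **Algorithm 3.** BRS
>
> Interleave one thread for each $n\in\{1,2,4,\dots,2^d\}$. Each thread repeats independent trials. A trial starts with a single block, guesses its count, and performs $T+1$ rounds:
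> 1. Evaluate $n$ independent uniform points of the class, and let $\hat x$ be the best of them.
> 2. Split each block according to the bits of $\hat x$, and guess the counts of the new nonempty blocks.
> 3. Merge the blocks with the same value of $\lfloor J\cdot\text{count}/\text{size}\rfloor$, adding their counts.

BRS only compares function values. It uses polynomial memory, and $O(d)$ arithmetic operations and random draws per evaluation.

### 5.2 Analysis of the ASE and BRS algorithms

**Theorem 5.1. (Minimax convergence rates).** *There is an absolute constant $K$ such that, for all $k,c,r$ and all $f\in\mathcal F(k,c)$, the points $x_1,x_2,\dots$ evaluated by ASE satisfy*
$$\max_{x\in\mathcal X}f(x)-\max_{i\le n}f(x_i)\le kr$$
*as soon as $n\ge Kd^{20}/\beta(d,c,r)$. In particular, this holds for $n\ge4Kd^{20}N(d,c,r)$.*

Thus no solver has a worst-case budget smaller than that of ASE by more than a polynomial factor, even if it is randomized and tuned to $k$, $c$, $r$ and $f(x^*)$. In particular, ASE attains the rates of Theorem 4.3. We have not optimized the polynomial.

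**Theorem 5.2. (Convergence of BRS).** *For all $k,c$ and all $f\in\mathcal F(k,c)$, the expected number of evaluations until BRS evaluates $x^*$ is at most*
$$\exp\Big(d\big[\ln2-H(\tfrac1{2c})\big]+O(d^{4/5}\ln^2d)\Big),$$
*with an absolute implied constant. Hence $E^+(c)\le\ln2-H(1/(2c))$.*

Since $H(p)\ge2p\ln2$ on $[0,1/2]$, this exponent is at most $(1-1/c)\ln2$. It is therefore strictly smaller than the exponent $\frac{2c}{2c+1}\ln2$ of [1] for every $c\ge1$.

## 6 Numerical comparison of the rates

The table gives the base $b$ of each bound $b^{d+o(d)}$ for exact optimization. The entries are values of the formulas above, not experimental results.

| $c$ | OLTS, OCTS [1] | BRS | ASE (upper bound) | Any solver (lower bound) |
|---|---|---|---|---|
| 1.1 | 1.61 | 1.0042 | 1.0042 | 1.0014 |
| 2 | 1.741 | 1.140 | 1.140 | 1.067 |
| 10 | 1.935 | 1.640 | 1.583 | 1.488 |
| 100 | 1.993 | 1.939 | 1.897 | 1.893 |

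The ASE column takes the better of Theorems 4.2(c) and 5.2. The last column uses Theorem 4.2(b) with $\lambda=0.78,\ 0.616,\ 0.25,\ 0.046$.

## 7 Conclusion and extensions

We obtained a parameter-free solver that is minimax optimal up to polynomial factors, and its sharp exponent for small and large conditioning. Two questions remain open: (1) whether $E^\pm(c)=\sup_\lambda\ln(1/M_\lambda)$ for every $c>1$, and (2) whether the minimax budget can be attained with polynomial work per evaluation.

## A Proofs of the theoretical results

The upper bounds in Theorems 4.2(c) and 4.3 use the inequality $N=O(d^{20}/\beta)$ from Theorem 5.1. The proof of that theorem relies only on the first three proofs below.

**Proof of Lemma 3.2.** Write $\beta=\beta(d,c,r)$ and let $\mu$ be uniform on a nonempty set $S$. Choose $x$ such that every shell $A_c(x,l)$ with $l>r$ misses mass at least $\beta$. Let $s\le d$ be the least integer $s\ge r$ with $\mu(B(x,s))\ge\beta/2$. If $s=r$, every shell $A_{c'}(x,l)$ with $l>r$ misses this ball, and we are done.

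Otherwise $\mu(B(x,s-1))<\beta/2$. Taking $l=s$ shows that mass at least $\beta/2$ lies at distance at least $U=\lfloor cs\rfloor+1\ge s+1$ from $x$. The balls $B(x',s-1)$ with $x'\in B(x,1)$ cover $B(x,s)$, so one of them has mass at least $\beta/(2d+2)$. Fix this $x'$. For $l\ge s$, the shell $A_{c'}(x',l)$ misses that ball. For $l\le s-1$, it misses the distant mass, whose distance from $x'$ is at least
$$U-1=\tfrac Us(s-1)+\big(\tfrac Us-1\big)\ge c(s-1)+\tfrac1d>c'(s-1).\qquad\square$$

**Proof of Proposition 4.1.** Each step multiplies $|S|$ by at most $1-\beta$, so SE stops within $d\ln2/\beta+1\le2d/\beta$ steps. By (1), $x^*$ stays in $S$ as long as all evaluated points have gap above $r$. Since $S$ ends empty, some evaluated point has gap at most $r$.

For the converse, let $\mu$ be uniform on a set attaining the minimum in Definition 3.1. For each $x$, choose an integer $l(x)>r$ such that $A_c(x,l(x))$ misses mass at most $\beta$. Let $U(x)$ be the least integer $U\ge0$ with $\mu\{z:d_H(x,z)>U\}\le\beta$. By the triangle inequality $U$ is 1-Lipschitz, and $U(x)\le c\,l(x)$. Hence $t(x)=\max\{r+1,U(x)/c\}$ is 1-Lipschitz, with $t\le l$ and $ct\ge U$. It follows that
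$$\mu\{z:\ d_H(x,z)\notin[t(x),c\,t(x)]\}\le2\beta.$$
Define
$$f_z(x)=-\min\big\{d_H(x,z),\ \max\{t(x),d_H(x,z)/c\}\big\}.$$
Minima and maxima preserve the Lipschitz constant, so $f_z\in\mathcal F(1,c)$, with maximizer $z$ and maximum $0$. Moreover, $f_z(x)=-t(x)$ whenever $t(x)\le d_H(x,z)\le c\,t(x)$.

Fix the random seed of an algorithm and run it for $n$ steps with answers $-t$. For $z\sim\mu$, with probability at least $1-2\beta n$ the run on $f_z$ is identical, and then all its gaps exceed $r$. Averaging over the seed, success probability $1/2$ requires $2\beta n\ge1/2$. $\square$

**Proof of Theorem 4.2(a).** Draw $\lceil d2^d/V(r)\rceil$ uniform points. They miss some ball of radius $r$ with probability at most $2^de^{-d}<1$. So some set of this size meets every such ball, and by (1) it contains a point of gap at most $r$. Adding complements gives the sets $\mathcal C_L$.

For the lower bound, take $S=\mathcal X$ and $l=L+1$. Since $c(L+1)>d-L-2$, a point outside $A_c(x,l)$ is at distance at most $L$ or at least $d-L-1$ from $x$. Therefore
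$$\beta(d,c,r)\le\frac{V(L)+V(L+1)}{2^d}\le\frac{(d+2)V(L)}{2^d},\tag{2}$$
and Proposition 4.1 applies. $\square$

**Proof of Theorem 4.2(b).** Write $\rho=\rho_\lambda$. If $\rho d\le1$, then $M_\lambda^{-d}\le(1-\rho)^{-d}\le4$ and the claim is trivial. We may thus assume $r<(\rho d-1)/c$.

Let $Z$ have independent Bernoulli$(\rho)$ coordinates. The mode $m=\lfloor(d+1)\rho\rfloor$ of $|Z|$ has probability at least $1/(d+1)$. Take $S=\{z:|z|=m\}$ and, given $x$, take $l=\lceil(|x|+m)/c\rceil>r$. Every $z\in S$ satisfies $d_H(x,z)\le|x|+m\le cl$. So $z$ lies outside $A_c(x,l)$ only if $c\,d_H(x,z)<|x|+|z|$.

The expectation of $\exp(\lambda(|x|+|Z|-c\,d_H(x,Z)))$ is a product over coordinates. A factor equals $\bar\rho+\rho v$ if $x_i=0$, and $\bar\rho v+\rho u$ if $x_i=1$. By the choice of $\rho$, both equal $M_\lambda$. Markov's inequality and conditioning on $|Z|=m$ give $\beta(d,c,r)\le(d+1)M_\lambda^d$, and Proposition 4.1 applies. $\square$

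**Proof of Theorem 4.2(c).** We use Kleitman's theorem [8]: for an integer $j$ with $2j<d$, a subset of $\mathcal X$ of diameter at most $2j$ has at most $V(j)$ points.

Given $S$, repeatedly remove a pair of remaining points at maximal distance, pairing a last single point with itself. Let $S_D$ be the union of the pairs at distance $D$, and choose $D$ with $|S_D|\ge|S|/(d+1)$. The set $S_D$ has diameter $D$, because all its points were present when its first pair was removed. If $D=0$, the single point of $S_D$ eliminates itself, which is a fraction at least $1/(d+1)$ of $S$.

Otherwise, let $L=\lceil D/(c+1)\rceil-1$ and $j=\lceil D/2\rceil+L$. Then $D-L>cL$ and $j\le(c+3)(L+1)/2$. The $L$-neighborhood of $S_D$ has diameter at most $2j$. It therefore has at most $e^{dH(\tau)}$ points, where $\tau=\min\{j/d,1/2\}$. Since $L+1\ge2\tau qd$, the standard bound $\binom di\ge e^{dH(i/d)}/(d+1)$ gives
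$$V(L)\ge\frac{V(L+1)}{d+1}\ge\frac{e^{dH(2\tau q)}}{(d+1)^2}.$$
By double counting, there is an $x$ for which $P=S_D\cap B(x,L)$ satisfies
$$|P|/|S|\ge(d+1)^{-3}e^{-d[H(\tau)-H(2\tau q)]}.$$
If $l>L$, the shell $A_c(x,l)$ misses $P$. If $l\le L$, it misses the $|P|$ partners of the points of $P$, which are at distance at least $D-L>cL$ from $x$.

Finally, write $\tau=(1-y)/2$. Pinsker's inequality and the concavity of $H$ give
$$H(\tau)-H(2\tau q)\le\ln2-\tfrac{y^2}2-(1-y)H(q)\le\ln2-H(q)+\tfrac12H(q)^2.$$
This bounds $1/\beta(d,c,0)$, and hence $N(d,c,0)$. $\square$

We need one analytic lemma. Let $\psi(y)=(1+y)\ln(1+y)-y$. Let $Z$ be Bernoulli$(\rho)$, and let $X$ equal $Z$ with probability $\theta$ and an independent copy of $Z$ otherwise. Their mutual information is
$$\begin{aligned}I(\rho,\theta)&=H(\rho)-\rho H(\bar\theta\bar\rho)-\bar\rho H(\bar\theta\rho)\\&=\rho^2\psi(\theta\bar\rho/\rho)+2\rho\bar\rho\,\psi(-\theta)+\bar\rho^2\psi(\theta\rho/\bar\rho).\end{aligned}\tag{3}$$

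**Lemma A.1.** *(i) The function $\psi(y)/y^2$ is decreasing, and $\psi(y)\le(1+s)y^2/2$ whenever $y\ge-s$ and $0\le s\le1$.*

*(ii) $I(\rho,\theta)\le\ln2-H((1-\theta)/2)$.*

*(iii) Let $0<\gamma<1/2$ and $0<\rho\le1/2$. Set $t=\min\{\rho,0.4\gamma\}$ if $\rho\le\gamma$, and $t=0.45\gamma$ otherwise. Then both $I(\rho,\gamma-t)$ and $(1+t/\rho)t^2/2$ are at most $\alpha\gamma^2+3\gamma^3$.*

*Proof.* (i) The function $\psi(y)/y^2=\int_0^1\frac{1-w}{1+wy}\,dw$ is decreasing and convex. It equals $1$ at $-1$ and $1/2$ at $0$.

(ii) Both $I$ and $\partial_\theta I$ vanish at $\theta=0$. Differentiating (3) gives
$$\partial_\theta^2I=\frac{1+\theta}{1-\theta}\cdot\frac{\rho\bar\rho}{\theta+(1-\theta)^2\rho\bar\rho},$$
which is largest at $\rho=1/2$.

(iii) Taking $\lambda=0.8$ shows that $\alpha>0.16$. The quantity $(1+t/\rho)t^2/2$ is at most $0.16\gamma^2$ if $\rho\le\gamma$, and at most $0.725\cdot0.45^2\gamma^2<0.16\gamma^2$ otherwise.

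Now put $\theta=\gamma-t$. If $\rho>\gamma$, then (i) and (3) give $I\le(1+\theta)\theta^2/2\le0.16\gamma^2+\gamma^3$. If $\rho\le\gamma$, the last two terms of (3) total at most $3\gamma^3$, and the first is at most $\rho^2\psi(\theta/\rho)$. For $0.4\gamma\le\rho\le\gamma$, part (i) bounds this by $\gamma^2\psi(0.6)<0.16\gamma^2$. For $\rho<0.4\gamma$, write $\gamma/\rho=e^{2\lambda}=u$. The inequality of arithmetic and geometric means gives
$$\frac{\rho^2\psi(u-1)}{\gamma^2}=\frac{2\lambda}u-\frac{u-1}{u^2}\le\frac{\lambda^2}{u-1}\le\alpha.\qquad\square$$

**Proof of Theorem 4.3, large $c$.** Take $\lambda=(\ln c)/c$, so that $v=e^\lambda/c$. Then $1/M_\lambda=2e^{-\lambda}(\cosh\lambda-1/c)/(1-c^{-2})$, and Theorem 4.2(b) gives
$$E^-(c)\ge\ln2-\lambda-1/c+\lambda^2/2-O(c^{-2}).$$
Theorem 4.2(c) gives the matching upper bound, since $H(1/(c+3))=(1+\ln c)/c+O(c^{-2}\ln c)$. $\square$

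**Proof of Theorem 4.3, $c$ close to one.** Write $c=1+\varepsilon$. For fixed $\lambda$, we have $\ln(1/M_\lambda)=\lambda^2\varepsilon^2/(e^{2\lambda}-1)+O(\varepsilon^3)$, which proves the lower bound.

For the upper bound, fix a small $\varepsilon>0$ and put
$$\gamma=\varepsilon+5\varepsilon^2,\qquad R=\alpha\gamma^2+3\gamma^3.$$
We show that $E^+(c)\le R$. Suppose not. Then for some $\eta>0$ and infinitely many $d$, there are a set $S$ and integers $l(x)\ge1$ such that every shell $A_c(x,l(x))$ misses at most a fraction $e^{-(R+3\eta)d}$ of $S$. These shells are nonempty, so $l(x)\le d$.

All limits below are taken along these $d$. "Bounded" means bounded independently of $d$, and $o_P(d)$ denotes a term whose ratio to $d$ tends to zero in probability. We will couple one random query with a near candidate and with a far candidate, and show that its shell cannot hold both.

*Step 1: making linear statistics concentrate.* Let $m(A)$ be the barycenter of a set $A$. Choose a nonempty $S'\subseteq S$ maximizing $\ln|S'|+\|m(S')\|^2/\sqrt d$, and let $\mu$ be uniform on $S'$. Then $|S'|\ge e^{-\sqrt d}|S|$, so for large $d$,
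$$\mu\big(\mathcal X\setminus A_c(x,l(x))\big)\le e^{-(R+2\eta)d}\quad\text{for all }x.\tag{4}$$
For $h\in[-1,1]^d$, partition $S'$ by the value of $\lfloor\langle h,z\rangle\rfloor$ into at most $2d+1$ parts $S_j$, of masses $p_j$. Maximality gives $\|m(S_j)\|^2-\|m(S')\|^2\le\sqrt d\ln(1/p_j)$. Averaging over $j$,
$$\sum_jp_j\|m(S_j)-m(S')\|^2\le\sqrt d\ln(2d+1).$$
By the law of total variance, $\operatorname{Var}_\mu\langle h,Z\rangle\le1+d^{3/2}\ln(2d+1)$. Hence, for $Z\sim\mu$ and bounded deterministic functions $\phi_i$ on $\{0,1\}$,
$$\sum_i\phi_i(Z_i)=\sum_i\mathbb E\phi_i(Z_i)+o_P(d).\tag{5}$$

After complementing coordinates, assume that $\rho_i=\mathbb EZ_i\le1/2$. Put $\sigma_i^2=\rho_i\bar\rho_i$ and $\Sigma=\sum_i\sigma_i^2$. Since $x\notin A_c(x,l(x))$, (4) bounds every atom of $\mu$ by $e^{-Rd}$. Subadditivity and concavity of entropy give $Rd\le\sum_iH(\rho_i)\le dH(2\Sigma/d)$. So $\Sigma\ge\delta d$ for some $\delta>0$ independent of $d$.

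*Step 2: comparing couplings.* Call a random pair $(X,Z)$ with joint mass function $p$ *admissible* if $Z\sim\mu$ and, for some probability $\nu$ on $\mathcal X$,
$$\ln\frac{p(X,Z)}{\nu(X)\mu(Z)}\le Rd+o_P(d).$$
Let $Y\in\mathcal X$ be generated from $X$ with independent randomness. Outside an event of probability $o(1)$, the law of $(X,Y,Z)$ is at most $e^{(R+\eta)d}$ times a law under which $Z\sim\mu$ is independent of $(X,Y)$. By (4), $Z\in A_c(Y,l(Y))$ with probability $1-o(1)$. Thus
$$\mathbb El(Y)-o(d)\le\mathbb Ed_H(Y,Z)\le c\,\mathbb El(Y)+o(d).$$
Consequently, if $(X,Z)$ and $(X,Z')$ are both admissible,
$$\mathbb Ed_H(Y,Z')\le c\,\mathbb Ed_H(Y,Z)+o(d).\tag{6}$$

As a first application, take $Z'$ independent of $X$, and draw $Y_i$ as a Bernoulli variable of mean $a_i=\mathbb E[Z_i\mid X_{<i}]$. Then $\mathbb Ed_H(Y,Z')=2\Sigma$ and $\mathbb Ed_H(Y,Z)=2\Sigma-2\sum_i\operatorname{Var}a_i$. So every admissible pair satisfies
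$$\sum_i\operatorname{Var}\big(\mathbb E[Z_i\mid X_{<i}]\big)\le\varepsilon\Sigma+o(d).\tag{7}$$

*Step 3: the near candidate.* Call $i$ *active* if $\rho_i\ge\varepsilon\delta$. The inactive coordinates contribute at most $\varepsilon\Sigma$ to $\Sigma$, and for them we set $\theta_i=\tau_i=0$. For active $i$, take $t_i\le\rho_i$ from Lemma A.1(iii) and set
$$\theta_i=\gamma-t_i,\qquad\tau_i=(1-2\gamma)t_i,\qquad\text{so that}\quad\theta_i+\tau_i\ge\gamma-\gamma^2.$$
Draw $Z\sim\mu$. Independently for each $i$, let $X_i=Z_i$ with probability $\theta_i$, and let $X_i$ be a fresh Bernoulli$(\rho_i)$ variable otherwise. Then
$$\mathbb Ed_H(X,Z)=2\sum_i(1-\theta_i)\sigma_i^2.\tag{8}$$
Take $\nu$ to be the product of the Bernoulli$(\rho_i)$ laws. Given $Z$, the logarithm in Step 2 is a sum of independent bounded terms, and its conditional mean has the form in (5). It therefore equals $\sum_iI(\rho_i,\theta_i)+o_P(d)$. By Lemma A.1(iii), $(X,Z)$ is admissible.

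*Step 4: the far candidate.* For this pair, let $a_i=\mathbb E[Z_i\mid X_{<i}]$ and
$$w_i=\mathbb P(X_i=1\mid X_{<i})=(1-\theta_i)\rho_i+\theta_ia_i.$$
We have $\min\{w_i,\bar w_i\}\ge(1-\gamma)\rho_i$ and, by concavity, $w_i\bar w_i\ge(1-\gamma)\sigma_i^2$. Starting from $Q_0=\mu$, define
$$b_i=Q_{i-1}\{z:z_i=1\},\qquad\xi_i(z)=-\tau_i\frac{(X_i-w_i)(z_i-b_i)}{w_i\bar w_i},\qquad Q_i(z)=Q_{i-1}(z)(1+\xi_i(z)),$$
with $\xi_i=0$ for inactive $i$. For active $i$,
$$|\xi_i|\le\frac{(1-2\gamma)t_i}{(1-\gamma)\rho_i}\le(1-\gamma)\frac{t_i}{\rho_i}\le1-\gamma.$$
Since $\xi_i$ has mean zero under $Q_{i-1}$, each $Q_i$ is a probability measure. Since $\mathbb E[\xi_i(z)\mid X_{<i}]=0$, each sequence $(Q_i(z))_i$ is a martingale.

Given $X$, draw $Z'\sim Q_d$. The law of $Z'$ given $X_{\le i}$ is then $Q_i$. In particular, $Z'\sim\mu$ and $b_i=\mathbb E[Z_i'\mid X_{<i}]$. By Bayes' rule, the law of $X_i$ given $(Z',X_{<i})$ has density $1+\xi_i(Z')$ with respect to Bernoulli$(w_i)$. Hence
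$$\mathbb E[X_i-w_i\mid Z',X_{<i}]=-\tau_i(Z_i'-b_i).\tag{9}$$

We check that $(X,Z')$ is admissible, with $\nu$ the law of $X$. In the rest of this step, sums run over active $i$. The logarithm in Step 2 is $\sum_i\ln(1+\xi_i(Z'))$, and its terms are bounded. Given $(Z',X_{<i})$, the mean of the $i$th term is the Bernoulli$(w_i)$ average of $\psi(\xi_i(Z'))$. By Lemma A.1(i) and (iii), this is at most
$$\frac{1+t_i/\rho_i}2\cdot\frac{\tau_i^2(Z_i'-b_i)^2}{w_i\bar w_i}\le R\,\frac{(Z_i'-b_i)^2}{\sigma_i^2}\le R\,\frac{(Z_i'-\rho_i)^2-2(Z_i'-b_i)(b_i-\rho_i)}{\sigma_i^2}.$$
A sum of $d$ bounded martingale differences is $o_P(d)$, so it suffices to sum these conditional means. By (5), $\sum_i(Z_i'-\rho_i)^2/\sigma_i^2\le d+o_P(d)$.

For the cross term, put $G_i=(b_i-\rho_i)/(\tau_i\sigma_i^2)$, a bounded function of $X_{<i}$, and consider
$$\sum_iG_i(X_i-w_i)\qquad\text{and}\qquad\sum_iG_i\big(X_i-w_i+\tau_i(Z_i'-b_i)\big).$$
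The first is a martingale for the filtration generated by $X_{\le i}$. By (9), the second is a martingale for the filtration generated by $(Z',X_{\le i})$. Both have bounded increments, so their difference $\sum_i(Z_i'-b_i)(b_i-\rho_i)/\sigma_i^2$ is $o_P(d)$. Thus $(X,Z')$ is admissible.

*Step 5: contradiction.* By (9) and the formula for $w_i$,
$$\begin{aligned}\operatorname{Cov}(X_i,Z_i')&=-\tau_i(\sigma_i^2-\operatorname{Var}b_i)+\theta_i\operatorname{Cov}(a_i,b_i)\\&\le-\tau_i\sigma_i^2+\tfrac\gamma2\operatorname{Var}a_i+\tfrac{3\gamma}2\operatorname{Var}b_i.\end{aligned}$$
Also, $\mathbb P(X_i\ne Z_i')=2\sigma_i^2-2\operatorname{Cov}(X_i,Z_i')$. Applying (7) to both pairs and using (8),
$$\begin{aligned}\tfrac12\big[\mathbb Ed_H(X,Z')-c\,\mathbb Ed_H(X,Z)\big]&\ge\sum_i(\theta_i+\tau_i)\sigma_i^2-(\varepsilon+2\gamma\varepsilon)\Sigma-o(d)\\&\ge\big[(\gamma-\gamma^2)(1-\varepsilon)-\varepsilon-2\gamma\varepsilon\big]\Sigma-o(d).\end{aligned}$$
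The last bracket is $\varepsilon^2+O(\varepsilon^3)$, which is positive for small $\varepsilon$. Since $\Sigma\ge\delta d$, this contradicts (6) with $Y=X$. Hence $E^+(c)\le R=\alpha\varepsilon^2+O(\varepsilon^3)$. $\square$

**Proof of Theorem 5.1.** Write $\beta=\beta(d,c,r)$ and consider the thread $L=\max\{r,\lfloor(d-1)/(c+1)\rfloor\}$. By (2), its first step takes $O(d^2/\beta)$ evaluations. It evaluates a point within distance $L$ of $x^*$, hence of gap at most $L$. If $L=r$, we are done.

Otherwise $1\le L\le(d-1)/(c+1)$, so $c\le d-2$. The complement of that point has gap at least $(d-L)/c\ge L+1/c$. Therefore $k/d\le\Delta\le kd$. It follows that $k\le4d^6h$, $f(x^*)-\hat f\le4d^7h$ and $h\le k/(4d^4)$. So one copy of SE has the correct $r$ and parameters satisfying
$$f(x^*)-h\le\tilde f\le f(x^*),\qquad k\le\tilde k\le k+h,\qquad c+\tfrac1{2d^2}\le\tilde c\le c+\tfrac1{d^2}.$$
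Put $\tilde g=(\tilde f-f)/\tilde k$. Then
$$0\le g-\tilde g=\frac{g(\tilde k-k)+f(x^*)-\tilde f}{\tilde k}\le\frac{(d+1)h}k\le\frac1{2d^3}.$$
Suppose this copy evaluates a point $x$ with $g(x)>r$. By (1), the integer $l$ that it computes satisfies
$$l\le d_H(x,x^*)\le c\big(l+\tfrac1{2d^3}\big)\le\tilde c\,l,$$
so $x^*$ stays in $S$. By Lemma 3.2, this copy empties $S$ within $4d(d+1)/\beta$ evaluations. It must therefore evaluate a point of gap at most $r$.

There are $O(d^{17})$ copies in each of $d$ threads, for a total of $O(d^{20}/\beta)$ evaluations. The last claim follows from Proposition 4.1. $\square$

**Proof of Theorem 5.2.** Put $\eta=J^{-1/2}$ and $p=(1-\eta)/(2c)$. Suppose that the counts are correct at the start of a round. Let $m\in[0,1]^d$ be the blockwise average of $x^*$, and set
$$W=\|x^*-m\|^2=\sum_{\text{blocks}}D\rho\bar\rho,$$
where $D$ is the size of a block and $\rho$ its density of ones. Every $x$ in the class also satisfies $\|x-m\|^2=W$.

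In each block, consider the event that a uniform point $x$ of the class differs from $x^*$ on exactly $s=\lfloor2pD\rho\bar\rho\rfloor$ ones and $s$ zeros. We have $\binom a{\lfloor ya\rfloor}\ge e^{aH(y)}/(e(a+1)^2)$ for $y\in[0,1]$, by the standard binomial bound and $|H(y)-H(y')|\le H(|y-y'|)$. By (3), the event has probability
$$\binom{D\rho}s\binom{D\bar\rho}s\Big/\binom D{D\rho}\ge d^{-O(1)}e^{-D\,I(\rho,1-2p)}.$$
There are at most $J+1$ blocks, and they are sampled independently. By Lemma A.1(ii), $d_H(x,x^*)\le4pW$ with probability at least
$$\pi=d^{-O(J)}e^{-d(\ln2-H(p))}.$$

Suppose such a point $x$ is sampled. Since $g(\hat x)\le g(x)$, (1) gives $d_H(\hat x,x^*)\le4pcW=2(1-\eta)W$. Expanding $d_H(\hat x,x^*)=\|\hat x-x^*\|^2$ gives $\langle\hat x-m,x^*-m\rangle\ge\eta W$. Therefore
$$\|x^*-m-\eta(\hat x-m)\|^2\le(1-\eta^2)W.$$
The vector $m+\eta(\hat x-m)$ is constant on the split blocks, so splitting reduces $W$ to at most $(1-1/J)W$. If the new guesses are correct, merged blocks have densities in a common interval of length $1/J$, so merging adds at most $d/(4J^2)$.

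Initially $W\le d/4$, so after $T$ such rounds $W\le d/(2J)$. Since $\min\{\rho,\bar\rho\}\le2\rho\bar\rho$, the class then has at most $e^{dH(2W/d)}\le e^{dH(1/J)}$ points, one of which is $x^*$.

Consider the thread whose $n$ is the least power of two above $\max\{1/\pi,e^{dH(1/J)}\}$, or $2^d$ if that is smaller. Every point of a class has probability at least $2^{-d}$. So in either case, each of the first $T$ rounds samples a suitable $x$, and the last round samples $x^*$, with conditional probability at least $1-1/e$. The guesses of a round are all correct with probability at least $(d+1)^{-2J-2}$. A trial thus finds $x^*$ with probability at least $e^{-O(JT\ln d)}$, and the expected total number of evaluations is at most
$$(d+1)(T+1)\,n\,e^{O(JT\ln d)}.$$
The stated bound follows from $JT\ln d=O(d^{4/5}\ln^2d)$, $dH(1/J)=O(d^{3/5}\ln d)$, $H(p)\ge(1-\eta)H(1/(2c))$ and $\eta d\le d^{4/5}$. Markov's inequality gives the bound on $E^+(c)$. $\square$
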